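# Lagrangian Second-Order Stationarity for an Instance of Mesh Adaptive Direct Search under Linear Independence and Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abramson and Audet stated that mesh adaptive direct search (MADS) with dense refining directions reaches points satisfying a second-order condition along feasible directions. We show that this statement fails on the boundary of the feasible set, and we prove a stronger optimality condition for a particular randomized MADS instance. The instance polls at most $2n+1$ points per iteration, has no SEARCH step and never coarsens the mesh. Assume bounded level sets, a $C^{1,1}$ objective and $C^2$ inequality constraints. From almost every starting point, with probability one, every refined point with linearly independent active gradients and strict complementarity satisfies the second-order necessary condition for the Lagrangian. From the remaining starting points, the condition can almost surely fail only if the method reaches a saddle in finitely many steps and stays there. Saddles may be nonisolated and may have singular Hessians. The result extends to conic constraints and max-type objectives under the corresponding regularity assumptions.

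**Key words.** mesh adaptive direct search, derivative-free optimization, extreme barrier, second-order optimality conditions, saddle points

## 1. Introduction

We study the problem

$$\min_{x\in\Omega} f(x), \tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. The algorithm may only compare values of the barrier function $f_\Omega$, which equals $f$ on $\Omega$ and $+\infty$ elsewhere. It never sees the value of a constraint.

Audet and Dennis [6] introduced MADS for this setting and gave its first-order theory. Extending the pattern search analysis of [1], Abramson and Audet [2, Theorem 4.8] stated a second-order result. It concerns a limit $\hat x$ of a refining subsequence, near which $f$ is $C^{1,1}$ and $\Omega$ is regular, and at which the refining directions are dense in a nonempty hypertangent cone. Its conclusion is that

$$\max_{A\in\partial^2f(\hat x)}v^TAv\ge0\quad\text{for every feasible direction } v \text{ with } \nabla f(\hat x)^Tv=0. \tag{1.2}$$

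Their Theorem 4.9 concludes that $\hat x$ is a strict local minimizer when, in addition, $\Omega$ is locally convex and $f$ has a nonsingular strict second derivative at $\hat x$.

Two difficulties arise on the boundary. First, (1.2) ignores the curvature of $\Omega$. The usual conditions on the Lagrangian account for it, but [2] regards them as out of reach of the barrier approach. Second, both theorems are false as stated, even for a quadratic on a rectangle (Section 5). The improving points near a boundary saddle can form a cusp, and a dense sequence of directions can miss that cusp at every step length.

We address both difficulties with an instance called ArcMADS, in which one poll point advances along a random parabolic arc. Theorem 4.11 shows that, from almost every start with a bounded level set, almost surely no refined point is a strict saddle in the sense of Definition 4.2. For inequality constraints, this gives the Lagrangian second-order condition wherever linear independence and strict complementarity hold. At such points the condition is stronger than (1.2). We assume neither density of refining directions, nor convergence of the iterates, nor isolation of stationary points. For $C^2$ problems with a compact feasible set and linearly independent active gradients, we deduce convergence to a strict local minimizer under almost every linear perturbation of the objective (Corollary 4.13).

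Second-order results for unconstrained direct search appear in [4, 15], which use Hessian approximations, and for random search in [18]. The analysis of [2] is adapted to noisy objectives in [14]. Random line searches give first-order directional stationarity over convex sets in [16]. The covering step of [5] yields local minimizers under much weaker assumptions than ours, by adding SEARCH points that become dense in a ball of fixed radius. Our subject, like that of [2], is what the POLL step achieves alone, with trial steps whose lengths tend to zero. Avoidance of nonsmooth and constrained strict saddles is known for proximal and stochastic subgradient methods [8, 11, 12], which require more than comparisons. We know of no earlier Lagrangian second-order guarantee for polling with the extreme barrier.

Section 2 describes the algorithm and Section 3 gives its first-order property. Section 4 contains the optimality conditions and the main results. Section 5 presents the counterexamples, and Section 6 discusses limitations.

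**Notation.** Norms are Euclidean, and $B_\varepsilon(x)$ is the open ball of radius $\varepsilon$ about $x$. A function is $C^{1,1}$ near $x$ if it has a Lipschitz gradient on a neighborhood of $x$. We write $\mathbb E[X;H]$ for the expectation of $X$ times the indicator of $H$. The standard probabilistic tools that we use can be found in [13].

## 2. Mesh Adaptive Direct Search

A MADS iteration looks for a point of lower barrier value on a mesh. Its POLL step examines a *frame* of mesh points around the incumbent $x_k$, whose directions positively span $\mathbb R^n$. If no improvement is found, then $x_k$ is a *minimal frame center* and the mesh is refined.

We group iterations into *stages*, one for each mesh. Fix $0<\delta_0\le 1/(8n)$ and set $\delta_j=2^{-j}\delta_0$. Stage $j$ has mesh size parameter $\delta_j^2$ and poll size parameter $2\delta_j$. Let $[u]_j$ be a nearest point to $u$ in $\delta_j^2\mathbb Z^n$, with a fixed rule for ties. For $b,\kappa\in\mathbb R^n$ with $\frac12\le\|b\|\le1$, define the arc

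$$\gamma(t)=tb+\Big(\int_0^t\min\Big\{\tau,\frac1{4\|\kappa\|}\Big\}\,d\tau\Big)\kappa,\qquad t\ge0 .$$

It equals $tb+\frac12t^2\kappa$ while $t\|\kappa\|\le\frac14$, and it satisfies

$$\|\gamma'(t)-b\|\le\min\{\tfrac14,\,t\|\kappa\|\},\qquad \tfrac14t\le\|\gamma(t)\|\le\tfrac54t. \tag{2.1}$$

**THE ARCMADS ALGORITHM**

Choose $x_0\in\Omega$. For $j=0,1,\dots$, perform the following stage.

- INITIALIZATION: Call the incumbent $z_j$. Draw $b$ uniformly from the shell $\{\frac12\le\|b\|\le1\}$ and $\kappa$ from the standard normal law on $\mathbb R^n$. Set $t=0$.
- POLL STEP at the incumbent $x_k$:
  - ARC POLL: If $x_k+[\gamma(t+\delta_j)]_j-[\gamma(t)]_j$ has a lower value of $f_\Omega$, accept it, increase $t$ by $\delta_j$, and begin a new POLL step.
  - BASIS POLL: Otherwise, draw a Haar orthogonal matrix, multiply it by a scalar drawn uniformly from $[\frac12,1]$, and call its columns $d_1,\dots,d_n$. If some point $x_k\pm[\delta_jd_l]_j$ has a lower value of $f_\Omega$, accept one such point and begin a new POLL step.
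- PARAMETER UPDATE: If both polls fail, keep the incumbent and go to stage $j+1$.

All draws are independent. Any measurable rule may select among the improving basis points.

Rounding changes a vector by at most $\frac12\sqrt n\,\delta_j^2\le\delta_j/16$. Hence every trial step has length between $\delta_j/8$ and $2\delta_j$. The singular values of the rounded basis lie in $[7\delta_j/16,17\delta_j/16]$, so the poll directions and their normalized limits are positive spanning sets. Thus ArcMADS belongs to the MADS class of [2, 6].

Keeping one random object for each mesh size is an idea from LTMADS [6], and orthogonal frames come from OrthoMADS [3]. Parabolic arcs are classical in optimality theory [7] and in methods that use derivatives [19].

## 3. First-Order Stationarity Results

The following assumptions hold throughout.

A1. The function $f_\Omega$ is Borel measurable and $f_\Omega(x_0)$ is finite.

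A2. The level set $\{x:f_\Omega(x)\le f(x_0)\}$ is bounded.

The accepted points of stage $j$ are distinct and lie in a bounded part of $x_0+\delta_j^2\mathbb Z^n$. Every stage is therefore finite, and the minimal frame centers are $z_1,z_2,\dots$. A *refined point*, meaning a limit of a refining subsequence, is then exactly a cluster point of $\{z_j\}$. At least one exists. We say that a run *stalls at $z$* if $x_k=z$ for all large $k$. We write $\mathbb P_j$ and $\mathbb E_j$ for probability and expectation conditional on all draws made before stage $j$.

A vector $v$ is *hypertangent* to $\Omega$ at $\hat x$ if $x+tw\in\Omega$ for all $x\in\Omega$ near $\hat x$, all $w$ near $v$ and all small $t>0$. The Clarke derivative $f^\circ(\hat x;v)$ is the upper limit of $(f(x+tv)-f(x))/t$ as $x\to\hat x$ and $t\downarrow0$ with both points feasible. The next result adapts the first-order analysis of [6].

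**PROPOSITION 3.1.** *Almost surely, every refined point $\hat x\in\Omega$ near which $f$ is Lipschitz satisfies $f^\circ(\hat x;v)\ge0$ for all hypertangent vectors $v$.*

*Proof.* Fix a point $\hat x\in\Omega$ near which $f$ is Lipschitz, and a hypertangent $v$ with $f^\circ(\hat x;v)<0$ and $\|v\|=\frac34$. For some small $\varepsilon>0$,

$$f_\Omega(x+tw)\le f(x)-\varepsilon t\qquad\text{for all } x\in\Omega\cap B_\varepsilon(\hat x),\ w\in B_\varepsilon(v),\ 0<t<\varepsilon .$$

Suppose that $z_j\in B_{\varepsilon/2}(\hat x)$ and $j$ is large. With a fixed positive probability, $\|b-v\|<\varepsilon/4$ and $\|\kappa\|\le1$. The arc polls then succeed as long as $t+\delta_j\le\varepsilon/4$, and $f$ decreases by at least $\varepsilon^2/8$. This can happen only finitely often, because $f$ is bounded on the ball. By the conditional Borel–Cantelli lemma, $z_j$ almost surely visits $B_{\varepsilon/2}(\hat x)$ finitely often. Countably many of these balls cover all such points $\hat x$. ∎

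## 4. New Second-Order Stationarity Results

Sections 4.1 and 4.2 set out the optimality conditions. Section 4.3 analyzes the algorithm near a point that violates them, and Section 4.4 derives the convergence theorems.

### 4.1. Generalized Second-Order Derivatives

If $L$ is $C^{1,1}$ near $x$, its *generalized Hessian* $\partial^2L(x)$ is the convex hull of the limits of $\nabla^2L(x')$ as $x'\to x$ through points of twice differentiability. We need three facts from [10, 17].

- The map $\partial^2L$ is locally bounded, has nonempty compact values and has a closed graph.
- $\nabla L(x+u)-\nabla L(x)=Au$ for some $A$ in the convex hull of the generalized Hessians along $[x,x+u]$.
- $L(x+u)=L(x)+\nabla L(x)^Tu+\frac12u^TAu$ for some $A$ in the generalized Hessian at a point of $[x,x+u]$.

### 4.2. Second-Order Optimality Conditions

The following definition treats constraints and kinks together. It is modeled on the cone reductions of [9] and the composite functions of [21].

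**DEFINITION 4.1.** *A* sharp reduction *of (1.1) at $\hat x\in\Omega$, of codimension $m\ge0$, is a representation*

$$x\in\Omega\iff y(x)\in K,\qquad f(x)=L(x)+\varphi(y(x))\ \text{ for } x\in\Omega,$$

*valid near $\hat x$, in which*

1. *$y$ is a $C^2$ map into $\mathbb R^m$ with $y(\hat x)=0$, and its Jacobian $Y$ has rank $m$ at $\hat x$;*
2. *$K\subseteq\mathbb R^m$ is a closed convex cone with nonempty interior;*
3. *$\varphi:\mathbb R^m\to\mathbb R$ is Lipschitz, positively homogeneous, and positive on $K\setminus\{0\}$;*
4. *$L$ is $C^{1,1}$ near $\hat x$ and $\nabla L(\hat x)=0$.*

The principal cases are these.

- *Interior stationary points.* If $f$ is $C^{1,1}$, take $m=0$ and $L=f$.
- *Inequality constraints.* Let $f$ be $C^{1,1}$ and let $\Omega$ be given by finitely many $C^2$ constraints $g_i\ge0$. Suppose that the active gradients are linearly independent, and that $\nabla f(\hat x)=\sum\lambda_i\nabla g_i(\hat x)$, summed over active indices, with every $\lambda_i>0$ (strict complementarity). Let $y$ list the active constraints, and take $K=\mathbb R^m_+$ and $\varphi(\zeta)=\lambda^T\zeta$. Then $L=f-\lambda^Ty$ is the Lagrangian and $\ker Y(\hat x)$ is the whole critical cone.
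- *Conic constraints.* The same formulas apply to any $y$ and $K$ satisfying items 1 and 2, provided that $\nabla f(\hat x)=Y(\hat x)^T\lambda$ with $\lambda$ interior to the dual cone of $K$.
- *Minimax problems.* Let $\Omega=\mathbb R^n$ and $f=\max\{f_0,\dots,f_m\}$, where the $f_i$ are $C^2$, are all active at $\hat x$, and have affinely independent gradients there. Suppose that $\sum\lambda_i\nabla f_i(\hat x)=0$ with positive weights of sum one. Take $y_i=f_i-f_0$, $K=\mathbb R^m$, $L=\sum\lambda_if_i$ and $\varphi(\zeta)=\max\{0,\zeta_1,\dots,\zeta_m\}-\sum_{i\ge1}\lambda_i\zeta_i$.

**DEFINITION 4.2.** *A sharp reduction satisfies the* second-order condition *if*

$$\max_{A\in\partial^2L(\hat x)}v^TAv\ge0\qquad\text{for every } v\in\ker Y(\hat x). \tag{4.1}$$

*A point is a* strict saddle *if it has a sharp reduction that violates (4.1).*

**PROPOSITION 4.3.** *Consider a sharp reduction at $\hat x$.*

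1. *If $\hat x$ is a local minimizer, then (4.1) holds.*
2. *If $\partial^2L(\hat x)=\{A\}$ and $A$ is positive definite on $\ker Y(\hat x)$, then $\hat x$ is a strict local minimizer.*
3. *If $\varphi(\zeta)=\lambda^T\zeta$ and $L=f-\lambda^Ty$ near $\hat x$, then (4.1) implies (1.2).*

*Proof.* For $v\in\ker Y(\hat x)$, the implicit function theorem gives a curve $\hat x+tv+O(t^2)$ on which $y=0$. This curve is feasible and $f=L$ on it. Applying Taylor's formula, dividing by $t^2$ and taking a cluster point of the matrices proves the first claim.

For the second, suppose that feasible points $\hat x+u_i$ satisfy $f(\hat x+u_i)\le f(\hat x)$, with $0\ne u_i\to0$ and $u_i/\|u_i\|\to v$. Then

$$0\le\varphi(y(\hat x+u_i))\le-\tfrac12u_i^TAu_i+o(\|u_i\|^2).$$

Hence $y(\hat x+u_i)=O(\|u_i\|^2)$, so $Y(\hat x)v=0$, while $v^TAv\le0$. This is a contradiction.

For the third, let $\hat x+tv\in\Omega$ for small $t\ge0$, with $\nabla f(\hat x)^Tv=0$. Then $Y(\hat x)v\in K$ and $\lambda^TY(\hat x)v=0$, so $Y(\hat x)v=0$. Consequently $y''(\hat x)[v,v]=\lim 2y(\hat x+tv)/t^2$ lies in $K$, and $\lambda^Ty''(\hat x)[v,v]\ge0$. The claim follows from $\partial^2f=\partial^2L+\nabla^2(\lambda^Ty)$. ∎

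The converse of the third claim is false. In [2, Example 4.7], the objective $x_1^2+2x_2$ is minimized subject to $2x_1^2+x_2\ge0$. The origin satisfies (1.2), but it is a strict saddle because $L=-3x_1^2$.

### 4.3. Estimates near a Strict Saddle

We measure the state of the algorithm by a tangential gradient norm $a$ and a normal gap $h$. A stage leaves the saddle for good with probability at least of order $a^m$. These probabilities could be summable, so this estimate alone proves nothing. We show that, once $a$ is much larger than $h+\delta_j$, it is unlikely to change much during a number of stages of order $a^{-m}$. We then show that such a state is reached with probability bounded below, unless $a=h=0$. The general plan of a random push followed by a zero-one law comes from Pemantle [20].

Fix a sharp reduction at $\hat x$ and a vector $v\in\ker Y(\hat x)$ that violates (4.1), scaled so that $\|v\|=\frac34$. Choose $\alpha>0$ with $\varphi\ge\alpha\|\cdot\|$ on $K$. Replacing $\varphi$ by $\max\{\varphi,\alpha\|\cdot\|\}$, we may assume this inequality on all of $\mathbb R^m$. If $m\ge1$, also fix a unit vector $e$ and $\chi\in(0,\frac14)$ with $B_{4\chi}(e)\subset K$.

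We work in a small ball $U$ of radius $r_U$ about $\hat x$. The letters $c$ and $C$ denote positive constants that may change from line to line, but never depend on the stage or the run. In Lemmas 4.4 and 4.5, $\omega$ denotes a quantity that can be made arbitrarily small by decreasing $r_U$ and $\delta_j$, and the constants $c,C$ do not depend on $r_U$. A claim about stage $j$ holds *locally* if there are a neighborhood $V$ of $\hat x$ and an index $j_1$ such that it holds whenever $z_j\in V$ and $j\ge j_1$.

Let $\Pi(x)$ be the orthogonal projector onto $\ker Y(x)$, and decompose

$$\nabla L(x)=Y(x)^T\mu(x)+p(x),\qquad p(x)=\Pi(x)\nabla L(x).$$

The maps $\mu$ and $p$ are Lipschitz on $U$ and vanish at $\hat x$. For $z\in U$, define

$$L_z=L-\mu(z)^Ty,\qquad\varphi_z(\zeta)=\varphi(\zeta)+\mu(z)^T\zeta,\qquad a(z)=\|p(z)\|,\qquad h(z)=\varphi_z(y(z)).$$

Then $f=L_z+\varphi_z\circ y$ on $\Omega\cap U$, and $\nabla L_z(z)=p(z)$. For small $U$, the functions $\varphi_z$ are uniformly Lipschitz and satisfy $\frac\alpha2\|\zeta\|\le\varphi_z(\zeta)\le C\|\zeta\|$. Put

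$$a_j=a(z_j),\qquad h_j=h(z_j),\qquad s_j=h_j+\delta_j,\qquad\rho_j=\|z_{j+1}-z_j\|.$$

When one stage is under discussion, we write $z,\delta,a,h,s$ without the index, and $Y,\Pi,p$ for the values at $z$.

The Hessian of $\mu(z)^Ty$ is small on $U$. The first two facts of Section 4.1 therefore give $\nu>0$ and $\beta\in(0,\frac1{16})$ such that

$$\tilde w^T\big(\nabla L_z(z+tw)-p(z)\big)\le-\nu t \tag{4.2}$$

whenever $t\ge0$, $[z,z+tw]\subset U$, and $w,\tilde w$ both lie in $B_{4\beta}(v)$ or both lie in $B_{4\beta}(-v)$. These two balls are contained in the shell from which $b$ is drawn.

Next let $z,x\in\Omega\cap U$, and set $\rho=\|x-z\|$ and $D=f(z)-f(x)$. Suppose that $D\ge0$. Expanding $L_z$ about $z$ gives

$$D+\varphi_z(y(x))\le h+a\rho+C\rho^2. \tag{4.3}$$

Since $h(x)\le(1+C\rho)\varphi_z(y(x))$ and $Y(x-z)=y(x)-y(z)+O(\rho^2)$, where $Y(x-z)$ is a matrix-vector product, it follows that

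$$h(x)\le h-D+C\rho(h+a+\rho),\qquad \|Y(x-z)\|\le C(h+a\rho+\rho^2). \tag{4.4}$$

Finally, $b$ and each $\pm d_l$ have bounded densities supported in the unit ball. For $m\ge1$, their images under $Y(x)$ have densities bounded uniformly in $x\in U$. In particular,

$$\mathbb P(\|Yb\|\le t)\le Ct^m,\qquad\mathbb P(\|Yd_l\|\le t)\le Ct^m. \tag{4.5}$$

The linear map $u\mapsto(\Pi u,Yu)$ onto $\ker Y\times\mathbb R^m$ and its inverse are uniformly bounded. We use these coordinates to bound probabilities from below.

**LEMMA 4.4.** *If $U$ is small enough, there are a ball $U_1\subset U$ about $\hat x$ and a constant $C_0$ with the following property. Say that stage $j$* escapes *if $z_j\in U_1$ and $f(z_{j+1})<\inf_{\Omega\cap U_1}f$. Locally, if $m=0$ or $a_j\ge C_0\delta_j$, then*

$$\mathbb P_j(\text{stage } j\text{ escapes})\ge c\,a_j^m,$$

*where $a_j^0=1$.*

*Proof.* Choose the sign of $v$ so that $p^Tv\le0$. Let $u=p/a$, or $u=0$ if $a=0$. For a constant $\varepsilon\in(0,1)$ chosen below, consider the event

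$$\|\Pi b-(\Pi v-2\beta u)\|\le\beta,\qquad\|\Pi\kappa\|\le1,$$

$$\|Yb-\varepsilon ae\|\le\chi\varepsilon a,\qquad\|Y\kappa+y''(z)[b,b]-\varepsilon e\|\le\chi\varepsilon .$$

When $m=0$, omit everything that involves $y$. Conditioning first on $b$ shows that this event has probability at least $c\,\varepsilon^{2m}a^m$. On it, $\|b-v\|\le3\beta+\omega$, $\|\kappa\|\le C$ and $p^Tb\le-\beta a$.

Let $t_0=r_U/4$. For $t\le t_0$, the point $x(t)=z+\gamma(t)$ lies in $U$ and equals $z+t(b+\frac12t\kappa)$. By (4.2) and the continuity of $y''$,

$$\frac d{dt}L_z(x(t))\le p^T(b+t\kappa)-\nu t\le-\tfrac12\beta a-\nu t,$$

$$\frac d{dt}y(x(t))=Yb+t\big(Y\kappa+y''(z)[b,b]\big)+O(\omega t)\in\varepsilon(a+t)B_{2\chi}(e).$$

The mesh points $x^i=z+[\gamma(i\delta)]_j$ are within $O(\delta^2)$ of $x(i\delta)$. Rounding thus changes $y$ by $O(\delta^2)$. It changes $L_z$ by $O(\omega\delta^2)$, since $\nabla L_z$ is small on $U$. Put $\tau_i=(i+\frac12)\delta$ and take $C_0$ large in terms of $\varepsilon$. For $(i+1)\delta\le t_0$, integration gives

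$$L_z(x^{i+1})-L_z(x^i)\le-\tfrac12\delta(\beta a+\nu\tau_i),\qquad y(x^{i+1})-y(x^i)\in\varepsilon\delta(a+\tau_i)B_{3\chi}(e)\subset K.$$

Because $K$ is a convex cone, all these points are feasible. Moreover,

$$f(x^{i+1})-f(x^i)\le-\tfrac12\delta(\beta a+\nu\tau_i)+C\varepsilon\delta(a+\tau_i)\le-\tfrac14\nu\delta\tau_i$$

if $\varepsilon$ is small. This choice depends only on $\beta$, $\nu$ and the Lipschitz bound for $\varphi_z$, so it can be made before choosing $C_0$ and $U$.

The stage therefore accepts these points in turn. When $\delta\le t_0/2$, it decreases $f$ by at least $\nu t_0^2/32$. Choose $U_1$ so that the oscillation of $f$ on $\Omega\cap U_1$ is smaller than this number. ∎

No iterate returns to $U_1$ after an escape, so at most one stage escapes. For the rest of this subsection we assume that $m\ge1$. The next lemma bounds the displacement caused by basis polls.

**LEMMA 4.5.** *If $U$ is small enough, then locally there is an integer random variable $\xi\ge1$, determined by the end of stage $j$, with*

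$$\mathbb P_j(\xi>l\mid b,\kappa)\le4^{-l}\qquad(l=0,1,\dots)$$

*and the following property. Every point $x$ that the stage reaches without leaving $U$ satisfies*

$$x=z+\gamma(t)+r,\qquad\|r\|\le C\big(f(z)-f(x)+\delta\xi\big), \tag{4.6}$$

*where $t$ is the current arc parameter.*

*Proof.* Call a basis poll with center $x\in U$ *weak* if it contains a point $x'\in\Omega\cap U$ with $0<f(x)-f(x')<\theta\delta$. We first choose $\theta>0$ so that each such poll is weak with conditional probability at most $\frac15$.

For one of the vectors $d=\pm d_l$, we have $y(x')=y(x)+\delta Y(x)d+O(\delta^2)$. Also $L(x')-L(x)=O(\omega\delta)$. With $\zeta_0=y(x)/\delta$, weakness therefore implies

$$|\varphi(\zeta_0+Y(x)d)-\varphi(\zeta_0)|\le\theta+C\omega .$$

Consider the set of $\zeta$ with $\|\zeta-\zeta_0\|\le C$ and $|\varphi(\zeta)-\varphi(\zeta_0)|\le\varepsilon$. By homogeneity, each ray from the origin meets it in a set of length at most $2\varepsilon/\alpha$. The rays that meet it fill a solid angle $O((1+\|\zeta_0\|)^{1-m})$, and its points have norm $O(1+\|\zeta_0\|)$. In polar coordinates its volume is thus $O(\varepsilon)$, uniformly in $\zeta_0$. Since $Y(x)d$ has a bounded density, the poll is weak with probability at most $C(\theta+\omega)$. Small $\theta$ and $\omega$ make this at most $\frac15$.

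Among the first $i$ basis polls of the stage that are centered in $U$, let $S_i$ be the number of weak polls minus the number of other polls. Keep $S_i$ constant after the last such poll. Conditionally on the past and on $b,\kappa$, the process $4^{S_i}$ is a supermartingale, because $\frac15\cdot4+\frac45\cdot\frac14=1$. The maximal inequality gives the stated tail bound for $\xi=1+\sup_{i\ge0}S_i$.

Every basis poll made in this stage before reaching $x$ was successful. At most $(f(z)-f(x))/(\theta\delta)$ of them were not weak, and the number of weak ones exceeds this bound by less than $\xi$. Each moved the incumbent by at most $2\delta$. The arc steps sum to $[\gamma(t)]_j$, and (4.6) follows. ∎

The ball $U$ is now fixed, and later constants may depend on it. Set

$$\sigma=\|Yb\|,\qquad\eta=h+\delta\xi\le\xi s,\qquad\bar\kappa=1+\|\kappa\|.$$

For a constant $\Gamma\ge1$, call the stage *ordinary* if $\sigma\ge\Gamma(a+\sqrt{\bar\kappa\eta})$.

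**LEMMA 4.6.** *For a sufficiently large $\Gamma$, locally, an ordinary stage stays in $U$ and satisfies $\rho_j\le C\eta/\sigma$. Furthermore,*

$$\mathbb P_j(\text{stage } j\text{ is not ordinary})\le C(a^m+\sqrt s).$$

*Proof.* Let $x$ be reached without leaving $U$, and put $\rho=\|x-z\|$. By (4.3) and (4.6),

$$\|r\|\le C(\eta+a\rho+\rho^2). \tag{4.7}$$

We claim that, for a constant $C_1$,

$$\sigma\rho\le C_1(\eta+a\rho+\bar\kappa\rho^2). \tag{4.8}$$

Since $\sigma\le C$, this is clear if $\rho\le\eta$. Otherwise, (2.1) and (4.7) give $t\le4(\rho+\|r\|)\le C\rho$. Now $x-z=tb+r+O(\bar\kappa t^2)$, so (4.4) and (4.7) give $t\sigma\le C(\eta+a\rho+\bar\kappa\rho^2)$. Together with $\rho\le\frac54t+\|r\|$, this proves (4.8).

Put $\rho_*=2C_1\eta/\sigma$. In an ordinary stage,

$$\rho_*+2\delta\le\frac{C\eta}{\sigma}\le\frac{C\sigma}{\Gamma^2\bar\kappa}.$$

Choose $\Gamma\ge4C_1$ so large that the right side is less than both $r_U/2$ and $\sigma/(4C_1\bar\kappa)$. If the iterates so far are within $\rho_*$ of $z$, then the next one is within $\rho_*+2\delta$ and hence lies in $U$. For that iterate, (4.8) gives $\sigma\rho\le C_1\eta+\frac12\sigma\rho$, so $\rho\le\rho_*$. Induction proves the first assertion.

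For the second, split according to the value $l$ of $\xi$. The conditional tail bound of Lemma 4.5, estimate (4.5), and the independence of $b$ and $\kappa$ bound the probability by

$$C\sum_{l\ge1}4^{1-l}\,\mathbb E_j\Big[\big(a+\sqrt{\bar\kappa ls}\big)^m\Big]\le C(a^m+s^{m/2})\le C(a^m+\sqrt s).\qquad∎$$

We next exhibit arcs that use up part of the normal gap while moving almost along $v$.

**LEMMA 4.7.** *Fix a sufficiently small $\varepsilon>0$ and either sign of $v$. Locally, if $y(z)\ne0$, there is an event determined by $(b,\kappa)$, of probability at least $c\,\varepsilon^m$, on which*

1. *$b\in B_{2\beta}(v)$, $\|\kappa\|\le1$ and $\sigma\ge\varepsilon/2$;*
2. *the stage begins with at least $\lfloor\|y(z)\|/(4\varepsilon\delta)\rfloor$ successful arc polls, each of which decreases $f$ by at least $\alpha\varepsilon\delta/4$.*

*The neighborhood and the first admissible index may depend on $\varepsilon$, but $c$ does not.*

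*Proof.* Let $u=y(z)/\|y(z)\|\in K$. For a small constant $\vartheta\in(0,\frac18)$, independent of $\varepsilon$, take the event

$$\|\Pi b-\Pi v\|\le\beta,\qquad\|Yb-\varepsilon(-u+\vartheta e)\|\le\varepsilon\vartheta\chi,\qquad\|\kappa\|\le1 .$$

It has the stated probability and implies item 1.

Let $x^i=z+[\gamma(i\delta)]_j$ for $i\delta\le\|y(z)\|/(4\varepsilon)$. For fixed $\varepsilon$, all these points tend to $\hat x$ as $z\to\hat x$ and $\delta\to0$. Locally, therefore,

$$y(x^{i+1})-y(x^i)=\varepsilon\delta(-u+\vartheta e_i)\qquad\text{with } e_i\in B_{2\chi}(e)\subset K.$$

Put $\ell_i=\|y(z)\|-i\varepsilon\delta\ge\frac34\|y(z)\|$. Summing gives $y(x^i)\in\ell_iu+K\subset K$, so $x^i$ is feasible. It also gives $y(x^i)=\ell_iu_i$ with $\|u_i-u\|\le\vartheta$. Hence

$$y(x^{i+1})=(\ell_i-\varepsilon\delta)u_i+O(\vartheta\varepsilon\delta).$$

By homogeneity and Lipschitz continuity, $\varphi\circ y$ decreases in this step by at least $\varepsilon\delta(\alpha(1-\vartheta)-C\vartheta)$. This is at least $\alpha\varepsilon\delta/2$ for small $\vartheta$. Since $\nabla L(\hat x)=0$, the change in $L$ is locally at most $\alpha\varepsilon\delta/4$. ∎

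**LEMMA 4.8.** *Let $O_j$ be the event that stage $j$ is ordinary. Locally,*

$$\mathbb E_j[\sqrt{\rho_j};O_j]\le C\sqrt{s_j},\qquad\mathbb E_j[\sqrt{s_{j+1}};O_j]\le(1-c)\sqrt{s_j}.$$

*Proof.* By (4.5), $\mathbb E_j[\sigma^{-1/2}]\le C$. Lemma 4.5 then gives $\mathbb E_j[\xi\sigma^{-1/2}]\le C$. Since $\rho_j\le C\xi s/\sigma$ on $O_j$, the first inequality follows.

On $O_j$ we also have $\sigma\ge\sqrt\eta$, and thus $\rho_j\le C\sqrt{\xi s}$. With $D=f(z_j)-f(z_{j+1})$, estimate (4.4) yields

$$s_{j+1}\le X+\frac{C\xi^{3/2}s\,(a+\sqrt s)}{\sigma},\qquad X=s-\tfrac12\delta-\min\{D,h\}\in[0,s].$$

The square root of the last term has expectation at most $C\sqrt s\,(a+\sqrt s)^{1/2}$. Locally this is an arbitrarily small multiple of $\sqrt s$, so it suffices to prove $\mathbb E_j\sqrt X\le(1-c)\sqrt s$.

If $h<\delta$, then $X\le\frac34s$. If $h\ge\delta$, apply Lemma 4.7 with a fixed $\varepsilon$ so small that $h\ge\delta$ forces $\|y(z)\|\ge4\varepsilon\delta$. With probability bounded below, $D\ge\alpha\|y(z)\|/32\ge ch$, and then $X\le(1-c)s$. ∎

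**LEMMA 4.9.** *There are $R\ge1$ and $\pi_1>0$ such that, locally, $a_j\ge Rs_j$ implies*

$$\mathbb P_j(\text{some stage } i\ge j\text{ escapes})\ge\pi_1 .$$

*Proof.* Write $a=a_j$, and let $\Lambda\ge1$ be a Lipschitz constant of $p$. For $i\ge j$, let $H_i$ be the event that stages $j,\dots,i-1$ are ordinary and that $\rho_j+\dots+\rho_{i-1}\le a/(2\Lambda)$. On $H_i$ we have $\|z_i-z_j\|\le a/2$, so the preceding lemmas apply to stage $i$ if $z_j$ is close enough to $\hat x$. We also have $a/2\le a_i\le2a$. Lemma 4.8 gives

$$\mathbb E_j[\sqrt{s_i};H_i]\le(1-c)^{i-j}\sqrt{s_j}. \tag{4.9}$$

Let $J=\lceil\varepsilon a^{-m}\rceil$. The event $H_{j+J}$ can fail in only two ways.

The first is that $H_i$ holds for some $i<j+J$ and stage $i$ is not ordinary. By Lemma 4.6 and (4.9), this has probability at most $C(Ja^m+\sqrt{s_j})$.

The second is that $\sum_i\rho_i1_{H_i\cap O_i}>a/(2\Lambda)$. By subadditivity of the square root, Markov's inequality, Lemma 4.8 and (4.9), this has probability at most $C\sqrt{s_j/a}$.

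The total is at most $C(\varepsilon+a^m+\sqrt{s_j}+R^{-1/2})$. Fix $\varepsilon$ small and $R\ge2C_0$ large so that, locally, it is at most $\frac12$. Then $\mathbb P_j(H_i)\ge\frac12$ for $j\le i<j+J$.

On $H_i$ we have $a_i\ge C_0\delta_i$, so Lemma 4.4 applies. Escapes at different stages are disjoint events. Their probabilities therefore add, giving a total of at least $\frac12Jc(a/2)^m$. This is bounded below by a positive constant because $Ja^m\ge\varepsilon$. ∎

**LEMMA 4.10.** *Locally,*

$$\mathbb P_j(z_{j+1}\ne z_j)\le C(h_j/\delta_j+a_j+\delta_j). \tag{4.10}$$

*Moreover, there is $\pi_2>0$ such that, locally, $a_j+h_j>0$ implies*

$$\mathbb P_j(\text{some stage } i\ge j\text{ escapes})\ge\pi_2 .$$

*Proof.* If $z_{j+1}\ne z_j$, then the first iteration of the stage accepts a step $u$. By (4.4), $\|Yu\|\le C(h+a\delta+\delta^2)$. Either $u=\delta b+O(\bar\kappa\delta^2)$ or $u=\pm\delta d_l+O(\delta^2)$. Hence (4.5) gives (4.10).

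For the second claim, we first wait for the step length to become small enough. Write $z=z_j$, $a=a_j$ and $h=h_j$. Fix a small $\vartheta\in(0,1)$, and let $i\ge j$ be the first index such that

$$h\ge\vartheta\delta_i\qquad\text{or}\qquad a\ge R(h+\delta_i).$$

It is finite because $a+h>0$, and it is known at the start of stage $j$. For $j\le l<i$, we have $h<\vartheta\delta_l$ and $a<2R\delta_l$. Summing (4.10) over the possible first stages with a move gives

$$\mathbb P_j(z_i\ne z)\le C(\vartheta+R\delta_j)\le\tfrac12$$

for small $\vartheta$ and large $j$. From now on, constants may depend on $\vartheta$ and $R$.

Suppose that $z_i=z$, and write $\delta=\delta_i$ and $s=h+\delta$. If $a\ge Rs$, then Lemma 4.9 applies at stage $i$. Otherwise $a<Rs$ and $h\ge\vartheta\delta$, so $\|y(z)\|\ge cs$. We show that stage $i$ then establishes the hypothesis of Lemma 4.9 with probability bounded below.

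Choose the sign of $v$ so that $p(z)^Tv\le0$. For a small $\varepsilon$, intersect the event of Lemma 4.7 with $\{\xi=1\}$. By Lemma 4.5, the intersection has probability at least $c\,\varepsilon^m$. In the estimates that follow, constants do not depend on $\varepsilon$, although the meaning of "locally" does.

On this event, $\eta=s$, $\bar\kappa\le2$ and $\sigma\ge\varepsilon/2$. The stage is therefore locally ordinary, and $\rho_i\le Cs/\varepsilon$. Its final arc parameter satisfies $t\ge cs/\varepsilon$ by Lemma 4.7. Any term of order $s^2/\varepsilon^2$ is locally at most $s$. Thus (4.7) gives $\|r\|\le Cs$, and (2.1) gives $t\le Cs/\varepsilon$. By (4.4) and (4.6), the point $z'=z_{i+1}$ satisfies

$$z'=z+tb+O(s),\qquad s_{i+1}\le2s.$$

Applying (4.2) with $w=b$ and $\tilde w=v$, we obtain $v^T\nabla L_z(z')\le-\nu t+Cs$. On the other hand,

$$\nabla L_z(z')=p(z')+Y(z')^T\big(\mu(z')-\mu(z)\big).$$

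The inner product of the last term with $v$ has absolute value at most $C\|Y(z')v\|\,s/\varepsilon$. This is locally at most $s$, because $Y(\hat x)v=0$. Consequently,

$$a_{i+1}\ge-v^Tp(z')\ge(c/\varepsilon-C)s.$$

Fix $\varepsilon$ so small that the right side is at least $2Rs$. Then $a_{i+1}\ge Rs_{i+1}$. Since $\|z'-z\|\le Cs_j/\varepsilon$, the point $z'$ locally lies in the neighborhood required by Lemma 4.9. Multiplying the lower bounds $\frac12$, $c\,\varepsilon^m$ and $\pi_1$ completes the proof. ∎

### 4.4. Second-Order Stationarity Results for ArcMADS

The following two theorems are our counterparts of Theorems 4.8 and 4.9 of [2].

**THEOREM 4.11.** *Apply ArcMADS to (1.1) under A1 and A2.*

1. *For every starting point, the following holds almost surely. If a refined point $\hat x$ has a sharp reduction that violates (4.1), then that reduction has codimension $m\ge1$ and the run stalls at $\hat x$.*
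2. *There is a Lebesgue null set $N\subset\mathbb R^n$, depending only on $f$, $\Omega$ and $\delta_0$, such that for $x_0\notin N$, almost surely, every sharp reduction at every refined point satisfies (4.1).*

*Proof.* Fix a strict saddle and a reduction that violates (4.1). Let $V\subset U_1$ be an open ball about the saddle on which the applicable lemmas hold for large $j$. Let $E$ be the event that $z_j\in V$ for infinitely many $j$. No stage escapes on $E$. By Lévy's zero-one law, $\mathbb P_j(E)\to1$ almost surely on $E$.

If $m=0$, Lemma 4.4 gives $\mathbb P_j(E)\le1-c$ at every late visit to $V$. Hence $\mathbb P(E)=0$.

If $m\ge1$, Lemma 4.10 gives $\mathbb P_j(E)\le1-\pi_2$ at every late visit with $a_j+h_j>0$. Almost surely on $E$, all sufficiently late visits therefore have $a_j=h_j=0$. By (4.10),

$$\sum_j\mathbb P\big(z_j\in V,\ a_j=h_j=0,\ z_{j+1}\ne z_j\big)<\infty .$$

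The Borel–Cantelli lemma shows that each sufficiently late visit is followed by $z_{j+1}=z_j$, which is another visit. Thus, almost surely on $E$, the run stalls at a point of

$$Z=\{x\in V:y(x)=0\}.$$

This set is a submanifold of positive codimension, so it is Lebesgue null.

By the Lindelöf property, countably many balls of the first kind cover all points having a violating reduction of codimension zero. Likewise, countably many balls $V_l$ of the second kind, with associated sets $Z_l$, cover all points having a violating reduction of positive codimension. A refined point in an open ball forces infinitely many visits to it. Discarding countably many null events proves item 1.

These balls do not depend on $x_0$. Define

$$N=\bigcup_l\bigcup_j\big(Z_l+\delta_j^2\mathbb Z^n\big),$$

a countable union of null sets. If $x_0\notin N$, no iterate can belong to any $Z_l$. This proves item 2. ∎

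**THEOREM 4.12.** *Let A1 and A2 hold and let $x_0\notin N$. The following holds almost surely. Suppose that a refined point $\hat x$ has a sharp reduction with $\partial^2L(\hat x)=\{A\}$, and that the quadratic form of $A$ restricted to $\ker Y(\hat x)$ is nondegenerate. Then $\hat x$ is a strict local minimizer of (1.1), and the whole sequence of iterates converges to it.*

*Proof.* By Theorem 4.11, the restricted form is positive semidefinite. Being nondegenerate, it is positive definite. Proposition 4.3 shows that $\hat x$ is a strict local minimizer.

Near $\hat x$, the set $\Omega$ is closed and $f$ is continuous on it. Hence $f(x_k)$ decreases to $f(\hat x)$. For every small $\varepsilon>0$, the infimum of $f_\Omega$ on $\{\varepsilon\le\|x-\hat x\|\le2\varepsilon\}$ exceeds $f(\hat x)$, so late iterates avoid this shell. Their steps are eventually too short to cross it. Since they enter $B_\varepsilon(\hat x)$ infinitely often, they eventually remain there. ∎

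**COROLLARY 4.13.** *Let $f$ and finitely many constraints $g_i$ be $C^2$ on $\mathbb R^n$. Suppose that $\Omega=\{x:g_i(x)\ge0\text{ for all }i\}$ is compact, with linearly independent active gradients at each of its points.*

1. *For almost every $x_0\in\Omega$, almost surely, every refined point is a KKT point, and at each strictly complementary refined point the Hessian of the Lagrangian is positive semidefinite on the critical cone.*
2. *For almost every $q\in\mathbb R^n$, and then for almost every $x_0\in\Omega$, ArcMADS applied to $f(x)+q^Tx$ converges almost surely to a strict local minimizer of that function on $\Omega$.*

*Proof.* Every $v$ with $\nabla g_i(\hat x)^Tv>0$ for all active $i$ is hypertangent, and such vectors are dense in the linearized cone. Proposition 3.1 and Farkas' lemma give the KKT conditions. Theorem 4.11 gives the rest of item 1.

For item 2 we use a standard genericity argument; compare [22]. For an index set $I$, let $M_I$ be the manifold on which the $g_i$, $i\in I$, vanish and have independent gradients. The map

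$$(x,\lambda)\mapsto\sum_{i\in I}\lambda_i\nabla g_i(x)-\nabla f(x)$$

is $C^1$ from the $n$-dimensional manifold $M_I\times\mathbb R^I$ to $\mathbb R^n$. Its critical values form a null set by Sard's theorem. The images of the hypersurfaces $\{\lambda_i=0\}$ are also null. Its derivative is invertible exactly when the Hessian of the Lagrangian is nondegenerate on the tangent space of $M_I$.

For $q$ outside these finitely many null sets, every KKT point of the perturbed problem is therefore strictly complementary and has a nondegenerate restricted Hessian. Item 1 and Theorem 4.12 finish the proof. ∎

## 5. Examples

Both examples use the problem

$$\min\ f(x_1,x_2)=x_2-x_1^2+x_2^2\qquad\text{over }\ \Omega=[-1,1]\times[0,1],$$

where subscripts 1 and 2 denote coordinates. The set $\Omega$ is convex, its hypertangent cone at the origin is the open upper half-plane, and $\nabla^2f=\operatorname{diag}(-2,2)$ is nonsingular. The feasible direction $v=(1,0)$ has $\nabla f(0)^Tv=0$ and $v^T\nabla^2f\,v=-2$. Thus the origin violates (1.2) and is a strict saddle.

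Let $G_j$ be the event that all five steps $u$ in the first frame polled at stage $j$ satisfy $|u_2|>7\delta_j^2$. We regard the first basis as drawn at the start of the stage, so that these events depend only on the draws and are independent. The bounded densities of $b$ and $d_l$ give $\mathbb P(G_j)\ge1-C\delta_j$. Also $\mathbb P(G_j)>0$ for every $j$. Indeed, $\delta_j\le\frac1{16}$, so $G_j$ occurs when $b$ is close to $(0,1)$ and the $d_l$ are close to diagonal unit vectors. Therefore $G=\bigcap_jG_j$ has positive probability.

Almost surely, every unit vector is a cluster point of the normalized basis steps in these first frames.

### 5.1. An example where MADS stalls at a boundary saddle

Start ArcMADS at the origin. An improving step must satisfy $0\le u_2<u_1^2\le4\delta_j^2$. On $G$, every poll fails and the run stalls. Yet almost surely on $G$, every unit hypertangent vector is a limit of feasible poll directions at minimal frame centers, that is, a refining direction.

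Such a run meets all hypotheses of [2, Theorems 4.8 and 4.9] and violates both conclusions. It also shows that the exceptional starting points in Theorem 4.11 cannot be removed.

The gap in the proof in [2] lies between its displays (4.5) and (4.6), where a factor equal to the step length is dropped. With that factor restored, the negative bound on the difference quotient tends to zero and gives no contradiction.

### 5.2. An example where a SEARCH step causes convergence to a saddle in infinitely many steps

Start from any feasible point whose objective value exceeds $3\delta_0^2$. Add one SEARCH trial at the beginning of stage $j$, namely the unique mesh point $w_j$ in $[0,\delta_j^2)\times[\delta_j^2,2\delta_j^2)$. Then

$$\delta_j^2<f(w_j)<2.1\,\delta_j^2 .$$

Hence $w_0$ improves on the starting point, and $w_{j+1}$ improves on $w_j$.

An improving poll point $x'=w_j+u$ must satisfy $0\le x_2'<f(w_j)+(x_1')^2<7\delta_j^2$, and so $|u_2|\le7\delta_j^2$. On $G$, every poll fails and the incumbents are $w_0,w_1,\dots$. These distinct points converge to the origin, again with dense refining directions.

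The conclusions of [2] therefore fail with positive probability from an open set of starting points. This example also shows that Theorem 4.11 does not extend to arbitrary SEARCH steps.

## 6. Concluding Remarks

Dense refining directions do not ensure second-order stationarity on the boundary. Nevertheless, the extreme barrier does not prevent it. From almost every start, ArcMADS almost surely attains the Lagrangian second-order condition at every refined point that has a sharp reduction, using only comparisons and the usual quadratic relation between mesh and poll sizes.

The result has definite limits. It concerns one MADS instance, with no SEARCH step and no coarsening. It is asymptotic, and we make no claim about efficiency. It gives no second-order information at points without a sharp reduction, such as KKT points where strict complementarity fails. We leave open whether coarsening can be allowed, and whether straight arcs would suffice for curved constraints. The random curvature $\kappa$ is needed only in Lemma 4.4.
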